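\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\val}{\operatorname{val}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bN}{\mathbf{N}}

\begin{document}
\title{Approximate Solving of DQBF with Few Dependency Sets by Random Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate Solving of DQBF with Few Dependency Sets}
\institute{}
\maketitle

\begin{abstract}
We present an approximation scheme for dependency quantified Boolean formulas (DQBFs) in which the existential variables without a propositional definition use a bounded number $k$ of different dependency sets. The sets may overlap in any way, and deciding such formulas is NEXP-complete already for $k=3$.
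For fixed $k$, our randomized procedure runs in time polynomial in the formula size and $1/\varepsilon$, given a SAT oracle. With high probability, it returns either an unsatisfiable expansion of polynomial size, or Skolem functions that satisfy the matrix on all but an $\varepsilon$ fraction of the universal assignments. The functions obey their dependency sets exactly and are evaluated in polynomial time with SAT calls.

The procedure introduces arbiter variables for random partial assignments, and it can get within $\varepsilon$ of the best achievable fraction on false formulas as well. Its analysis shows that proof systems in which a constant number of provers each see a prescribed subset of the verifier's coins recognize only languages in AM.

We also prove lower bounds. It is NEXP-hard to tell true formulas from formulas on which all Skolem functions fail almost everywhere. This holds with logarithmically many dependency sets, and also for QBF prefixes with one additional dependency set. Unconditionally, the degree of the polynomial bounding the expansion must grow at least exponentially with $k$.
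\end{abstract}

\section{Introduction}
SAT solvers are routinely used as oracles in algorithms for problems beyond NP. Such algorithms replace one prohibitively large encoding with a series of small ones. They succeed when a few instances of the problem's constraints carry enough information to deal with all the others.

Dependency quantified Boolean formulas (DQBFs) are a demanding test of this approach. A DQBF asks for one Boolean function per existential variable, its \emph{Skolem function}, such that a propositional matrix holds under all assignments of the universal variables. Each function may read only the universal variables in a given \emph{dependency set}. Deciding whether such functions exist is NEXP-complete~\cite{PRA01}, even with three existential variables if the matrix is a circuit~\cite{FT23}.

Reichl, Slivovsky, and Szeider~\cite{RSS21} construct Skolem functions directly from SAT calls. Their solver \textsc{Pedant} extracts propositional definitions where they exist~\cite{Sli20}. For the other variables, it introduces \emph{arbiter variables}, each of which stands for the value of a Skolem function at one point. They observe that the solver can get lost in long runs of similar counterexamples, and they suggest arbiter variables for partial assignments and learning from samples as remedies. This raises a basic question: \emph{can polynomially many SAT calls determine Skolem functions that generalize to assignments the solver has never seen?}

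Generalization to \emph{all} assignments would put NEXP inside the polynomial hierarchy, so we ask for all but an $\varepsilon$ fraction. Standard learning bounds do not apply, since the Skolem functions are not assumed to have short descriptions. Sampling is known to reveal the best achievable fraction when the dependency sets form a short chain~\cite{BM88} or are pairwise disjoint~\cite{AIM14,BCCFM26}. The difficult case is that of sets that overlap without being nested, as in
\begin{equation}\label{eq:triangle}
\forall x\,\forall y\,\forall z\;\exists f(x,y)\,\exists g(y,z)\,\exists h(x,z).\;\varphi ,
\end{equation}
where all letters denote vectors of variables. Here any two functions can coordinate through an exponentially large table indexed by the block they share.

In this paper, we answer the question positively for every fixed number of dependency sets, however they overlap. Variables that have definitions do not count towards this number. We give a randomized polynomial-time algorithm with a SAT oracle that finds Skolem functions within $\varepsilon$ of optimal under the uniform distribution (Theorem~\ref{thm:synthesis}). The functions are polynomial-time programs that call the oracle. If the optimum is at most $1-\varepsilon$, a small random expansion is unsatisfiable (Theorem~\ref{thm:refutation}), and the number of assignments in it does not depend on the number of universal variables. If the matrix is a circuit with a bounded number of existential variables, no oracle is needed and we obtain ordinary circuits of linear size (Corollary~\ref{cor:circuits}). In complexity-theoretic terms, approximation takes the problem from NEXP down to AM (Corollary~\ref{cor:am}).

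The restriction on dependency sets cannot be relaxed much. Approximation is NEXP-hard with logarithmically many sets, and also for a chain of sets together with one further set (Theorem~\ref{thm:hard}). Moreover, with $k$ sets there are formulas $\Phi$ that are far from true but whose unsatisfiable expansions need $|\Phi|^{2^{\Omega(k)}}$ assignments (Theorem~\ref{thm:expansion}). Our results are asymptotic. The polynomials have large degree, and we make no claims about practical performance.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:algorithm} presents the algorithm and its analysis, and Section~\ref{sec:lower} contains the lower bounds. We compare with earlier results in Section~\ref{sec:related} and list open problems in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Propositional Logic}
We write $[n]=\{1,\dots,n\}$ and $\sigma|_W$ for the restriction of an assignment or tuple $\sigma$ to $W$. A variable $e$ is \emph{defined by} a set $W$ of variables in a formula $\varphi$ if any two satisfying assignments that agree on $W$ also agree on $e$. This can be tested with one SAT call on two copies of $\varphi$.

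\paragraph{Dependency Quantified Boolean Formulas}
A DQBF has the form
\[
\Phi=\forall U\,\exists e_1(D_1)\dots\exists e_m(D_m).\,\varphi,
\]
where $m\ge1$, the sets $D(e_i)=D_i$ are subsets of $U$, and the \emph{matrix} $\varphi$ is a CNF. We denote its size by $|\Phi|$. A \emph{candidate} is a tuple $F=(f_1,\dots,f_m)$ of functions $f_i\colon\{0,1\}^{D_i}\to\{0,1\}$. It maps each $\sigma\in\{0,1\}^U$ to an assignment $F(\sigma)$ of the existential variables. For uniformly random $\sigma$, let
\[
\sat(F)=\Pr[\sigma\cup F(\sigma)\text{ satisfies }\varphi],\qquad \val(\Phi)=\max_F\sat(F).
\]
A candidate with $\sat(F)=1$ is a \emph{model}, and $\Phi$ is \emph{true} if it has one.

As in~\cite{RSS21}, the \emph{extended dependencies} of $e_i$ are $W_i=D_i\cup\{e_j\mid j<i,\ D_j\subseteq D_i\}$. We call $e_i$ \emph{defined} if it is defined by $W_i$ in $\varphi$, and \emph{undefined} otherwise. We write $k(\Phi)$ for the number of distinct dependency sets, other than $U$, of undefined variables.

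\paragraph{Expansion}
For $\sigma\in\{0,1\}^U$, let $\varphi^\sigma$ result from $\varphi$ by applying $\sigma$ and renaming each existential variable $e$ to the \emph{arbiter variable} $e^{\sigma|_{D(e)}}$. The \emph{expansion} of $\Phi$ on $\Sigma\subseteq\{0,1\}^U$ is $\bigwedge_{\sigma\in\Sigma}\varphi^\sigma$. It is satisfiable if, and only if, some candidate satisfies the matrix on all of $\Sigma$. An unsatisfiable expansion therefore shows that $\Phi$ is false. Refutations in the proof system $\forall$Exp+Res are resolution refutations of expansions~\cite{BBCSS19}.

\paragraph{Probability}
We use Hoeffding's inequality and the following standard consequence of Hoeffding's lemma (see~\cite[Chapter~2]{BLM13}). If $z,z_1,\dots,z_R$ are independent and identically distributed, and $\mathcal H$ is a family of at most $2^\ell$ functions with values in $[0,1]$, then
\begin{equation}\label{eq:max}
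\Ex\max_{h\in\mathcal H}\Bigl(\frac1R\sum_{r=1}^R h(z_r)-\Ex_z\,h(z)\Bigr)\le\sqrt{\ell/R}.
\end{equation}

\section{Solving DQBF by Random Expansion}\label{sec:algorithm}
We first describe a recursive procedure that handles a bounded number of blocks of universal variables (Section~\ref{sec:recursive}). We then combine it with definitions and derive the results on DQBF (Section~\ref{sec:combine}).

\subsection{A Recursive Algorithm}\label{sec:recursive}
Consider formula~\eqref{eq:triangle}. The algorithm draws random values $z_1,\dots,z_R$ and expands $z$ on these values only. This creates copies $g^r(y)$ and $h^r(x)$ of $g$ and $h$, which are arbiter variables for the partial assignments $z=z_r$. The expanded formula has one block fewer and is solved recursively. The algorithm keeps the function $f$ from this solution and discards the copies. To evaluate $g$ or $h$, it treats $f$ as part of the matrix and fixes the actual value of $z$, which both of them may read. What remains again has one block fewer and is solved by a second recursive call.

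The danger is that $f$ may be tailored to $z_1,\dots,z_R$. There are doubly exponentially many choices for $f$, so a union bound over them is useless. However, by induction, the success of the second call is governed by the values of $f$ on a small random grid. A union bound over these values is affordable.

The recursion produces averages of formulas, so we work with real payoffs.

\begin{definition}
A \emph{game} $G$ with $b\ge0$ blocks consists of sets $X_i=\{0,1\}^{n_i}$ for $i\in[b]$, a set $E$ of Boolean variables with dependency sets $D(e)\subseteq[b]$, and a payoff $p\colon X\times\{0,1\}^E\to[0,1]$, where $X=X_1\times\dots\times X_b$. A \emph{strategy} is a map $F\colon X\to\{0,1\}^E$ such that the value of each $e$ in $F(x)$ depends only on $x|_{D(e)}$. We set $p(F)=\Ex_x\,p(x,F(x))$ for uniform $x$, and $\val(G)=\max_F p(F)$.
\end{definition}

\begin{definition}
A \emph{sample} $S$ of \emph{shape} $\bN=(N_1,\dots,N_b)$ consists of independent uniform elements $s_{i,1},\dots,s_{i,N_i}\in X_i$ for each $i\in[b]$. Its \emph{points} are the tuples $s_j=(s_{1,j_1},\dots,s_{b,j_b})$ for $j\in J=[N_1]\times\dots\times[N_b]$. A family $(\alpha_j)_{j\in J}$ of assignments of $E$ is \emph{admissible} if each $\alpha_j(e)$ depends only on $j|_{D(e)}$. We set
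\[
\opt(G,S)=\max_{\alpha\text{ admissible}}\frac1{|J|}\sum_{j\in J}p(s_j,\alpha_j),\qquad v_{\bN}(G)=\Ex_S\,\opt(G,S).
\]
\end{definition}
Each point is uniform, and each strategy $F$ gives an admissible family $\alpha_j=F(s_j)$. Hence
\begin{equation}\label{eq:easy}
v_{\bN}(G)\ge\val(G).
\end{equation}

Let $b\ge1$. We write elements of $X$ as $(y,z)$ with $z\in X_b$, and we split $E$ into $E_0=\{e\mid b\notin D(e)\}$ and $E_1=E\setminus E_0$. The two recursive calls use the following games on the first $b-1$ blocks. In both, a variable $e$ or a copy of it has dependency set $D(e)\setminus\{b\}$.
\begin{itemize}
\item For a list $Z=(z_1,\dots,z_R)$ of elements of $X_b$, the \emph{expanded game} $G^Z$ has the variables $E_0$ and $R$ copies of $E_1$. Its payoff is
\[
p^Z(y,\beta,\alpha^1,\dots,\alpha^R)=\frac1R\sum_{r=1}^R p\bigl((y,z_r),\beta\cup\alpha^r\bigr),
\]
where $\beta$ assigns $E_0$ and $\alpha^r$ assigns the $r$th copy.
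\item For $z\in X_b$ and a strategy $F_0$ for the variables $E_0$, the \emph{residual game} $G[F_0,z]$ has the variables $E_1$ and the payoff $(y,\alpha)\mapsto p((y,z),F_0(y)\cup\alpha)$.
\end{itemize}

Fix an integer $t\ge1$, which controls the error. For games with $b$ blocks and at most $m$ variables, we use a shape $\bN_b(m)$ with $Q_b(m)$ points. The shape $\bN_0(m)$ is empty, so $Q_0(m)=1$. For $b\ge1$, let
\[
R_b(m)=mt^2\,Q_{b-1}(m),\qquad \bN_b(m)=\bigl(\bN_{b-1}(mR_b(m)),\,R_b(m)\bigr).
\]
By induction,
\begin{equation}\label{eq:size}
Q_b(m)=(mt^2)^{a_b-1},\quad\text{where } a_0=1\text{ and }a_b=a_{b-1}(a_{b-1}+1).
\end{equation}

All random choices are made in advance. A \emph{$(0,m)$-seed} is empty. For $b\ge1$, a \emph{$(b,m)$-seed} is a triple $\omega=(Z,\omega',\omega'')$ with independent components. Here $Z$ lists $R=R_b(m)$ independent uniform elements of $X_b$, $\omega'$ is a $(b-1,mR)$-seed, and $\omega''$ is a $(b-1,m)$-seed. Given a seed, Algorithm~\ref{alg:eval} is deterministic. We write $F_\omega(x)$ for its output.

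\begin{algorithm}[t]
\caption{Evaluating Skolem Functions by Random Expansion}\label{alg:eval}
\begin{algorithmic}[1]
\Procedure{Eval}{$G,m,\omega,x$}
  \If{$G$ has no blocks}
    \State \Return the lexicographically first $\alpha$ that maximizes the payoff \label{line:base}
  \EndIf
  \State $(Z,\omega',\omega'')\gets\omega$, \ $(y,z)\gets x$
  \State let $F_0$ be the map $y'\mapsto\textsc{Eval}(G^Z,m|Z|,\omega',y')|_{E_0}$ \Comment{computed on demand}
  \State \Return $F_0(y)\cup\textsc{Eval}(G[F_0,z],m,\omega'',y)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

We now show that the algorithm respects dependencies, that it is nearly optimal on average, and that it is efficient.

\begin{lemma}\label{lem:strategy}
For every seed $\omega$, the map $F_\omega$ is a strategy for $G$.
\end{lemma}
\begin{proof}
We use induction on $b$, the case $b=0$ being trivial. A variable in $E_0$ has the same dependency set in $G^Z$, so the claim for it follows from the induction hypothesis. Now let $e\in E_1$. The game $G[F_0,z]$ depends on $x$ only through $z$. For fixed $z$, the value of $e$ depends only on $y|_{D(e)\setminus\{b\}}$ by the induction hypothesis. Since $b\in D(e)$, this value depends only on $x|_{D(e)}$. \qed
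\end{proof}

The next lemma is the key step. It says that no solution of the expanded game can overfit by much, if the residual games are judged by their sampled values.

\begin{lemma}\label{lem:transfer}
Let $G$ have $b\ge1$ blocks and at most $m$ variables. Let $\bN$ be a shape with $Q$ points for the first $b-1$ blocks, and let $Z$ list $R\ge mt^2Q$ independent uniform elements of $X_b$. Let $F$ be a random strategy for $G^Z$, which may depend on $Z$ in any way, and let $F_0$ be its restriction to $E_0$. If $z\in X_b$ is uniform and independent of $(Z,F)$, then
\[
\Ex\,v_{\bN}(G[F_0,z])\ \ge\ \Ex\,p^Z(F)-1/t .
\]
\end{lemma}
\begin{proof}
Draw a sample $S$ of shape $\bN$, independently of $(Z,F,z)$. For a family $\tau=(\tau_j)_{j\in J}$ of assignments of $E_0$, define
\[
h_{S,\tau}(z)=\max_\alpha\frac1Q\sum_{j\in J}p\bigl((s_j,z),\tau_j\cup\alpha_j\bigr),
\]
where $\alpha$ ranges over the families of assignments of $E_1$ that are admissible for the dependency sets $D(e)\setminus\{b\}$. Let
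\[
\Delta(S,Z)=\max_\tau\Bigl(\frac1R\sum_{r=1}^Rh_{S,\tau}(z_r)-\Ex_z\,h_{S,\tau}(z)\Bigr).
\]
For fixed $S$ there are at most $2^{mQ}$ functions $h_{S,\tau}$, and they do not depend on $Z$. So $\Ex\,\Delta(S,Z)\le\sqrt{mQ/R}\le1/t$ by~\eqref{eq:max}.

Now take $\tau_j=F_0(s_j)$. Then $h_{S,\tau}(z)=\opt(G[F_0,z],S)$ for all $z$. For each $r$, the values that $F$ gives to the $r$th copy of $E_1$ at the points of $S$ form an admissible family, so they compete in the maximum defining $h_{S,\tau}(z_r)$. Therefore
\[
\frac1Q\sum_{j\in J}p^Z(s_j,F(s_j))\le\frac1R\sum_{r=1}^Rh_{S,\tau}(z_r)\le\Ex_z\,\opt(G[F_0,z],S)+\Delta(S,Z).
\]
We take expectations and use that $S$ is independent of $(Z,F)$. The left side becomes $\Ex\,p^Z(F)$, and the right side is at most $\Ex\,v_{\bN}(G[F_0,z])+1/t$. \qed
\end{proof}

To use this lemma inductively, we compare the algorithm with the sampled value instead of the true value.

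\begin{proposition}\label{prop:value}
Let $G$ have $b$ blocks and at most $m$ variables, and let $\omega$ be a $(b,m)$-seed. With $\eta_b=(2^b-1)/t$,
\[
\val(G)\ \ge\ \Ex_\omega\,p(F_\omega)\ \ge\ v_{\bN_b(m)}(G)-\eta_b\ \ge\ \val(G)-\eta_b .
\]
\end{proposition}
\begin{proof}
The outer inequalities follow from Lemma~\ref{lem:strategy} and~\eqref{eq:easy}. We prove the middle one by induction on $b$, for all $m$ and all games. For $b=0$, both sides equal the maximum payoff.

Let $b\ge1$, $R=R_b(m)$, $\bN'=\bN_{b-1}(mR)$, and $\bN''=\bN_{b-1}(m)$. A sample of shape $\bN_b(m)$ is a pair $(S,Z)$, where $S$ has shape $\bN'$ and $Z$ has length $R$. Admissible families for $G$ on $(S,Z)$ correspond to admissible families for $G^Z$ on $S$ with the same average payoff. Thus
\[
v_{\bN_b(m)}(G)=\Ex_Z\,v_{\bN'}(G^Z).
\]
Let $F$ be the strategy for $G^Z$ computed with the seed $\omega'$. Since $G^Z$ has at most $mR$ variables, the induction hypothesis gives
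\[
\Ex\,p^Z(F)\ge v_{\bN_b(m)}(G)-\eta_{b-1}.
\]
Lemma~\ref{lem:transfer} applies to the shape $\bN''$ by the choice of $R$, and yields
\[
\Ex\,v_{\bN''}(G[F_0,z])\ge v_{\bN_b(m)}(G)-\eta_{b-1}-1/t.
\]
Finally, $p(F_\omega)$ is the average over $z$ of the payoff achieved in $G[F_0,z]$ with the seed $\omega''$. This seed is independent of $(F_0,z)$, and each residual game has at most $m$ variables. A second application of the induction hypothesis gives
\[
\Ex\,p(F_\omega)\ge\Ex\,v_{\bN''}(G[F_0,z])-\eta_{b-1}.
\]
The claim follows because $2\eta_{b-1}+1/t=\eta_b$. \qed
\end{proof}

A \emph{presentation} of a game is a deterministic procedure with a SAT oracle that maps each $x$ to a list of CNFs over $E$, such that $p(x,\alpha)$ is the fraction of these CNFs satisfied by $\alpha$. All lists must have the same length.

\begin{lemma}\label{lem:time}
Fix $b$. Suppose $G$ has $b$ blocks, at most $m$ variables, and a presentation running in time $T\ge n_1+\dots+n_b$. Then seeds have length $\poly(T,m,t)$, and $F_\omega(x)$ can be computed in time $\poly(T,m,t)$ with a SAT oracle.
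\end{lemma}
\begin{proof}
We use induction on $b$. In line~\ref{line:base}, we generate the list of CNFs, find the maximum number that can be satisfied together by binary search, and then fix the variables one by one. Each step is a SAT call.

For $b\ge1$, the number $R_b(m)$ is polynomial in $m$ and $t$ by~\eqref{eq:size}, which also gives the bound on seeds. We present $G^Z$ by concatenating the lists for $(y,z_1),\dots,(y,z_R)$ after renaming the variables of $E_1$. By induction, $F_0$ can be evaluated in polynomial time. We present $G[F_0,z]$ at $y$ by computing $F_0(y)$ and substituting these \emph{constants} into the list for $(y,z)$. In particular, no oracle call ever occurs inside a formula passed to the oracle. This presentation runs in polynomial time, so by induction the second call does too. \qed
\end{proof}

\subsection{Combining Random Expansion with Definitions}\label{sec:combine}
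Defined variables may have many different dependency sets, but these can be ignored. Let $\Phi^*$ result from $\Phi$ by changing the dependency set of every defined variable to $U$.

\begin{lemma}\label{lem:defined}
For each candidate $F^*$ of $\Phi^*$ there is a candidate $F$ of $\Phi$ with $\sat(F)\ge\sat(F^*)$, such that $F(\sigma)$ can be computed from $\sigma$ and $F^*(\sigma)$ with at most $m$ SAT calls. In particular, $\val(\Phi^*)=\val(\Phi)$.
\end{lemma}
\begin{proof}
We compute the values of $e_1,\dots,e_m$ in order. An undefined variable keeps its value from $F^*(\sigma)$. A defined variable $e_i$ is set to $1$ exactly if $\varphi\wedge e_i$ has a satisfying assignment that agrees on $W_i$ with $\sigma$ and the values computed so far. By induction, the value of $e_i$ depends only on $\sigma|_{D_i}$.

Suppose $\sigma\cup F^*(\sigma)$ satisfies $\varphi$ and the values computed before a defined variable $e_i$ agree with $F^*(\sigma)$. All satisfying assignments with these values on $W_i$ give $e_i$ the same value, so the computed value also agrees with $F^*(\sigma)$. Hence $F(\sigma)=F^*(\sigma)$ whenever $F^*$ succeeds on $\sigma$. The last claim follows since every candidate of $\Phi$ is also one of $\Phi^*$. \qed
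\end{proof}

Group the universal variables according to the dependency sets of $\Phi^*$ that contain them. This gives $b\le2^{k(\Phi)}$ blocks, and each dependency set of $\Phi^*$ is a union of blocks. Let $G_\Phi$ be the resulting game, with the truth value of $\varphi$ as payoff. It has value $\val(\Phi)$ and is presented by instantiating $\varphi$. For the rest of this section, let $\varepsilon,\delta\in(0,1/2]$ and $t=\lceil2^{b+3}/\varepsilon\rceil$, so that $\eta_b\le\varepsilon/8$.

\begin{theorem}\label{thm:synthesis}
Fix $k$. There is a randomized algorithm with a SAT oracle that, given $\varepsilon$, $\delta$, and a DQBF $\Phi$ with $k(\Phi)\le k$, runs in time $\poly(|\Phi|,1/\varepsilon,\log(1/\delta))$ and returns a candidate $F$. With probability at least $1-\delta$,
\[
\sat(F)\ge\val(\Phi)-\varepsilon .
\]
Each $f_i$ is given as a deterministic program that reads only $D_i$ and runs in time $\poly(|\Phi|,1/\varepsilon)$ with a SAT oracle.
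\end{theorem}
\begin{proof}
We identify the defined variables with $m$ SAT calls and form $G_\Phi$. By Lemma~\ref{lem:strategy} and Proposition~\ref{prop:value}, the loss $\val(\Phi)-p(F_\omega)$ is nonnegative and has expectation at most $\varepsilon/8$. By Markov's inequality, it is at most $\varepsilon/4$ with probability at least $1/2$.

Draw $\lceil\log_2(2/\delta)\rceil$ seeds. With probability at least $1-\delta/2$, one of them has loss at most $\varepsilon/4$. Estimate each $p(F_\omega)$ by evaluating $F_\omega$ on $O(\varepsilon^{-2}\log(1/\delta))$ random assignments, which takes polynomial time by Lemma~\ref{lem:time}. With probability at least $1-\delta/2$, all estimates are accurate to within $\varepsilon/4$. If both events occur, the seed with the best estimate has loss at most $3\varepsilon/4$.

We apply Lemma~\ref{lem:defined} to the strategy of this seed. The program for $f_i$ stores $\Phi$ and the seed, extends its input by zeros to an assignment $\sigma$ of $U$, and returns the value of $e_i$ in $F(\sigma)$. \qed
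\end{proof}

\begin{theorem}\label{thm:refutation}
Fix $k$. Given $\varepsilon$, $\delta$, and a DQBF $\Phi$ with $k(\Phi)\le k$ and $m$ existential variables, one can generate a random set $\Sigma$ of at most $\poly(m/\varepsilon)\log(1/\delta)$ universal assignments within the resources of Theorem~\ref{thm:synthesis}. If $\val(\Phi)\le1-\varepsilon$, the expansion of $\Phi$ on $\Sigma$ is unsatisfiable with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Let $\Sigma$ consist of the points of $\lceil(2/\varepsilon)\ln(1/\delta)\rceil$ independent samples of shape $\bN_b(m)$. Its size is bounded by~\eqref{eq:size}. If $\val(\Phi)\le1-\varepsilon$, Proposition~\ref{prop:value} gives $\Ex\,\opt(G_\Phi,S)\le1-7\varepsilon/8$. Hence each sample $S$ has $\opt(G_\Phi,S)<1$ with probability at least $\varepsilon/2$, and with probability at least $1-\delta$ one of them does. In that case no candidate of $\Phi$ satisfies the matrix on all of $\Sigma$, since it would give an admissible family with payoff $1$. \qed
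\end{proof}

Together, the two theorems yield a solver that needs no promise about the value of its input.

\begin{corollary}\label{cor:either}
For DQBFs with $k(\Phi)\le k$ and within the resources of Theorem~\ref{thm:synthesis}, one can return, with probability at least $1-\delta$, either an unsatisfiable expansion of $\Phi$ or a candidate $F$ with $\sat(F)\ge1-\varepsilon$.
\end{corollary}
\begin{proof}
Apply both theorems with $\varepsilon/2$. Return the expansion if it is unsatisfiable, and the candidate otherwise. If $\val(\Phi)\le1-\varepsilon/2$, Theorem~\ref{thm:refutation} bounds the failure probability. Otherwise Theorem~\ref{thm:synthesis} does. \qed
\end{proof}

\begin{remark}
The oracle is needed in general, since the case $U=\emptyset$ is SAT. Nor can we expect the functions to be small circuits. For a one-way permutation $g$ that is secure against circuits, the formula $\forall y\,\exists x(y).\,g(x)=y$ is true, but polynomial-size circuits satisfy it only on a negligible fraction of assignments.
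\end{remark}

Both obstacles disappear if only a few existential variables remain once gate variables are absorbed into the matrix.

\begin{corollary}\label{cor:circuits}
Fix $m$ and $\varepsilon$. For DQBFs $\Phi$ with $m$ existential variables and a Boolean circuit as matrix, a randomized polynomial-time algorithm without oracle returns circuits of size $O(|\Phi|)$ for a candidate $F$. With probability at least $2/3$, it satisfies $\sat(F)\ge\val(\Phi)-\varepsilon$.
\end{corollary}
\begin{proof}
We treat all variables as undefined, so $b\le2^m$. The number of variables in every game of the recursion and all list lengths $R$ are now constants. We represent each payoff by a circuit computing its numerator, with the values $z$ fixed by outer calls as additional inputs. Forming $G^Z$ takes $R$ copies of this circuit and an adder. Line~\ref{line:base} compares a constant number of copies, one per assignment. Forming $G[F_0,z]$ composes the payoff circuit with the circuit for $F_0$. By induction on $b$, we obtain a circuit of size $O(|\Phi|)$ for $F_\omega$. We select a seed and zero out the unread inputs as in Theorem~\ref{thm:synthesis}. \qed
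\end{proof}

\begin{corollary}\label{cor:am}
Fix $k\ge1$. Given a DQBF with at most $k$ distinct dependency sets, a threshold $\theta$, and $1/\varepsilon$ in unary, distinguishing $\val(\Phi)\ge\theta$ from $\val(\Phi)\le\theta-\varepsilon$ is complete for the promise version of AM.
\end{corollary}
\begin{proof}
We again treat all variables as undefined. Arthur sends $O(1/\varepsilon^2)$ independent samples of shape $\bN_b(m)$. Merlin returns an admissible family for each, and Arthur accepts if the mean payoff is at least $\theta-\varepsilon/2$. An optimal Merlin achieves a mean of independent copies of $\opt(G_\Phi,S)$. By Proposition~\ref{prop:value}, their expectation lies between $\val(\Phi)$ and $\val(\Phi)+\varepsilon/8$, so Hoeffding's inequality gives completeness and soundness. For hardness, encode an AM verifier as a CNF, with its coins as universal variables and all other variables depending on all coins. \qed
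\end{proof}

Equivalently, suppose a polynomial-time verifier tosses coins, shows each of a constant number of provers a subset of the coins determined by the input, and decides on the basis of the coins and the answers. With bounded error, such proof systems recognize exactly the languages in AM.

\section{Lower Bounds}\label{sec:lower}
We now show that additional dependency sets quickly restore the full power of NEXP. The reason is that a constant number of them suffices to replace a table of $M$ bits by tables of roughly $\sqrt M$ bits.

\subsection{Shortening Messages}
A \emph{protocol} is a game with payoffs in $\{0,1\}$ whose variables are grouped into bit strings called \emph{messages}. All bits of a message have the same dependency set. We call the blocks \emph{coins}, and say that the protocol \emph{accepts} if the payoff is~$1$. If acceptance is decided by a circuit, its Tseitin encoding gives a DQBF of the same value, in which the gate variables depend on all coins.

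\begin{definition}
A protocol $P'$ \emph{simulates} $P$ with error $\gamma$ if the coins of $P$ are among those of $P'$ and the following hold.
\begin{enumerate}
\item[(a)] For each strategy $F$ for $P$, some strategy for $P'$ is accepted on every outcome of the coins that extends an outcome on which $F$ is accepted.
\item[(b)] $\val(P')\le\val(P)+\gamma$.
\end{enumerate}
\end{definition}
Simulations compose, and their errors add up. We divide messages into \emph{short} and \emph{long} ones, and write $r$ for all coins and $a$ for all short messages. We alternate between two forms of protocols, in which $C$, $x$, and $\xi_\nu$ are circuits.
\begin{itemize}
\item In \emph{reading form} for a language $L\in\mathrm P$, there are long messages $y_1,\dots,y_d$, each of length $M$. The protocol accepts if $C(r,a)=1$ and $(x(r,a),y_1,\dots,y_d)\in L$. We write $|x|$ for the output length of $x$.
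\item In \emph{query form}, there are long messages $\pi_1,\dots,\pi_s$, each of length $N$. The protocol accepts if $C(r,a,v_1,\dots,v_q)=1$, where $v_\nu$ is the bit of $\pi_{i(\nu)}$ at address $\xi_\nu(r,a)$. The indices $i(\nu)$ are fixed in advance.
\end{itemize}

To pass from the first form to the second, we use PCPs of proximity in the following weak version of a result by Ben-Sasson et al.

\begin{proposition}[\cite{BGHSV05}]\label{prop:pcpp}
For each set $L'\in\mathrm{NP}$ of pairs there is a constant $c$ such that, for each constant $\beta>0$, there is a randomized verifier with the following properties. It receives a string $x$ and a number $K$, and has oracle access to $Y\in\{0,1\}^K$ and to a proof of length $O((|x|+K)^c)$. It runs in time $\poly(|x|,\log K)$ and makes $\poly(\log(|x|+K))$ nonadaptive queries. If $(x,Y)\in L'$, some proof is always accepted. If $Y$ has relative distance more than $\beta$ from every $Y'\in\{0,1\}^K$ with $(x,Y')\in L'$, every proof is rejected with probability at least $1/2$.
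\end{proposition}

\begin{lemma}\label{lem:query}
For each $L\in\mathrm P$ there is an integer $c\ge1$ such that the following holds for each fixed $d$. A protocol in reading form for $L$ with $|x|+M\le2^{n+1}$ is simulated with error $2^{-2n}$ by a protocol in query form with
\[
s=d+1,\qquad N=O((|x|+M)^c),\qquad q=\poly(n).
\]
It has one new block of coins and the same short messages, and its circuits are larger by $\poly(n,|x|)$ gates. Its first $d$ long messages have the dependency sets of $y_1,\dots,y_d$, and the last one depends on all old coins.
\end{lemma}
\begin{proof}
Let $\mathrm{Enc}$ be a polynomial-time binary code with constant rate and constant relative distance $\rho>0$. Apply Proposition~\ref{prop:pcpp} with $\beta=\rho/(3d)$ to
\[
L'=\bigl\{\bigl((x,d,M),\mathrm{Enc}(y_1)\cdots\mathrm{Enc}(y_d)\bigr)\bigm| y_j\in\{0,1\}^M,\ (x,y_1,\dots,y_d)\in L\bigr\}.
\]
This is a single language for all $d$, so $c$ does not depend on $d$. Replace each $y_j$ by a message $Y_j$ meant to be $\mathrm{Enc}(y_j)$, and add the proof as a further message. The new protocol checks $C$ and runs the verifier $2n$ times on the new coins. To fix the indices $i(\nu)$, we pad the long messages to a common length and read each address from all of them.

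Property~(a) follows from perfect completeness. For~(b), let $y_j$ be the first string whose encoding is closest to $Y_j$. This respects the dependency set of $y_j$. If $(x,y_1,\dots,y_d)\notin L$, every tuple $(x,y_1',\dots,y_d')\in L$ has some $y_j'\ne y_j$, and then $Y_j$ has relative distance at least $\rho/2$ from $\mathrm{Enc}(y_j')$. The concatenations thus have relative distance at least $\rho/(2d)>\beta$, and all $2n$ runs accept with probability at most $2^{-2n}$. \qed
\end{proof}

A DQBF cannot read a table at a computed address. It can only evaluate a function on the universal variables themselves. The next construction moves each query to a fresh random point, one coordinate at a time.

Let $P$ be in query form, let $\FF$ be a finite field of characteristic two, and let $H\subseteq\FF$ and $d\ge1$ satisfy $|H|^d\ge N$. We identify addresses with elements of $H^d$. The protocol $P^{H,d}$ has $d$ new blocks of coins $w=(w_1,\dots,w_d)\in\FF^d$. It keeps the short messages of $P$ and replaces the long ones by
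\begin{itemize}
\item an element $B_i\in\FF$ for each $i\in[s]$, which depends on $D(\pi_i)$ and $w$;
\item a bit $v_\nu$ for each $\nu\in[q]$, which depends on all old coins;
\item a univariate polynomial $g_{\nu,j}$ of degree less than $|H|$ for each $\nu\in[q]$ and $j\in[d]$, which depends on all old coins and on $w_1,\dots,w_{j-1}$.
\end{itemize}
It accepts if $C(r,a,v_1,\dots,v_q)=1$ and, for each $\nu$ with $\xi_\nu(r,a)=(u_1,\dots,u_d)$,
\begin{equation}\label{eq:walk}
g_{\nu,1}(u_1)=v_\nu,\qquad g_{\nu,j+1}(u_{j+1})=g_{\nu,j}(w_j)\ \text{ for }j<d,\qquad g_{\nu,d}(w_d)=B_{i(\nu)}.
\end{equation}
The functions $B_i$ are not tested for having low degree, and the proof does not need them to.

\begin{lemma}\label{lem:walk}
For every integer $K\ge1$, the protocol $P^{H,d}$ simulates $P$ with error $q/K+q^2Kd|H|/|\FF|$.
\end{lemma}
\begin{proof}
For~(a), let $\hat\pi_i$ be the polynomial of degree less than $|H|$ in each of $d$ variables that agrees on $H^d$ with $\pi_i$, padded with zeros. Send the true bits $v_\nu$, the values $B_i=\hat\pi_i(w)$, and the polynomials
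\[
g_{\nu,j}(T)=\hat\pi_{i(\nu)}(w_1,\dots,w_{j-1},T,u_{j+1},\dots,u_d).
\]
These satisfy~\eqref{eq:walk} for all $w$.

For~(b), fix a strategy for $P^{H,d}$. An \emph{opening} is a pair $(\nu,r)$, where $r$ is an outcome of the old coins. Its \emph{bit} is the value of $v_\nu$ under $r$, and its \emph{key} is
\[
\bigl(i(\nu),\ r|_{D(\pi_{i(\nu)})},\ \xi_\nu(r,a)\bigr).
\]
It \emph{passes} at $w$ if~\eqref{eq:walk} holds.

We claim that two openings with the same key and different bits both pass at a random $w$ with probability at most $\lambda=d|H|/|\FF|$. Let $g_j$ and $g_j'$ be their polynomials, and suppose both pass. Then $g_1\ne g_1'$. Moreover, $g_d(w_d)=g_d'(w_d)$, because the key and $w$ determine $B_{i(\nu)}$. For the largest $j$ with $g_j\ne g_j'$, the equations~\eqref{eq:walk} therefore give $g_j(w_j)=g_j'(w_j)$. For each $j$, the two polynomials are determined by $w_1,\dots,w_{j-1}$, so they are distinct and agree at $w_j$ with probability at most $|H|/|\FF|$. A union bound over $j$ proves the claim.

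We construct a random strategy for $P$ with the same short messages. For each $\nu$ and each key $\kappa$ that occurs for $\nu$, draw $K$ independent openings $(\nu,r)$, with $r$ uniform subject to the key being $\kappa$. Independently, draw $w$. Under an outcome $\zeta$ of the coins in $D(\pi_i)$, let $\pi_i$ hold at address $u$ the bit of the first drawn opening that has key $(i,\zeta,u)$ and passes at $w$, or $0$ if there is none. For all draws this is a strategy for $P$, so it is accepted on a fresh random $r$ with probability at most $\val(P)$.

Suppose $P^{H,d}$ accepts on $(r,w)$ while $P$ rejects on $r$. Then some opening $(\nu,r)$ passes, but its bit differs from the stored bit. This can happen in two ways.
\begin{itemize}
\item None of the $K$ openings drawn for $\nu$ and this key passes. Given $w$ and the key, they and $(\nu,r)$ are independent and pass with a common probability $\mu$. So this case has probability at most $\max_\mu\mu(1-\mu)^K\le1/K$.
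\item One of the at most $qK$ drawn openings with this key passes and has the other bit. Since $w$ is independent of $r$ and of these openings, the claim bounds the probability of this case by $qK\lambda$.
\end{itemize}
Summing over $\nu\in[q]$ gives the stated error. \qed
\end{proof}

Call a protocol \emph{basic} for $L$ and $n$ if it has a single message $y$, of length $M\le2^n$ and with empty dependency set, and accepts exactly if $(x,y)\in L$. Here $x\in\{0,1\}^n$ is either a fixed string, in which case there are no coins, or the only block of coins.

\begin{proposition}\label{prop:compile}
Fix $L\in\mathrm P$ and let $n$ be sufficiently large. A basic protocol for $L$ and $n$ is simulated with error $2^{-n}$ by each of the following.
\begin{enumerate}
\item For any $i\in[n]$, a DQBF with $O(i)$ distinct dependency sets that can be constructed in time $\poly(n,M^{1/2^i})$. The hidden constants do not depend on~$i$.
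\item A DQBF that can be constructed in time $\poly(n)$ and whose dependency sets, with one exception, form a chain under inclusion.
\end{enumerate}
\end{proposition}
\begin{proof}
We use Lemma~\ref{lem:walk} with $|\FF|=2^{10n}$ and $K=2^{3n}$. Below we always have $q=\poly(n)$, $d=O(n)$, and $|H|\le2^n$, so its error is at most $2^{-2n}$ for large $n$.

For the first claim, note that $P^{H,d}$ is in reading form. Its long messages are $y_j=(g_{1,j},\dots,g_{q,j})$. The string $x$ describes the field and lists $w$ and, for each $\nu$, the address, the bit $v_\nu$, and $B_{i(\nu)}$. A single language $L^*\in\mathrm P$ checks~\eqref{eq:walk}.

Let $c$ be an integer for which Lemma~\ref{lem:query} holds for both $L$ and $L^*$. One \emph{round} applies Lemma~\ref{lem:query} and then Lemma~\ref{lem:walk} with $d=2c$ and
\[
|H|=\lceil N^{1/d}\rceil=O\bigl((|x|+M)^{1/2}\bigr).
\]
As long as $|x|+M\le2^{n+1}$, the number $q$ is bounded by a fixed polynomial in~$n$. The new string $x$ has length $O(qn)$, so $|x|$ is bounded by one polynomial in $n$ throughout. The new long messages have length $O(qn|H|)$. Hence there is a polynomial $A$ such that the lengths $M=M_0,M_1,\dots$ in successive rounds satisfy $M_{j+1}\le A(n)M_j^{1/2}$. By induction,
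\[
M_j\le A(n)^2M^{1/2^j}.
\]
In particular, the condition $|x|+M_j\le2^{n+1}$ persists for large $n$.

Each round adds $\poly(n)$ gates, coins, and bits of short messages, as well as $O(1)$ dependency sets. After $i$ rounds, we decide $L^*$ by a circuit of size $\poly(n,M_i)$ and pass to the Tseitin encoding. The total error is at most $2i\cdot2^{-2n}\le2^{-n}$.

For the second claim, apply Lemma~\ref{lem:query} once, and then Lemma~\ref{lem:walk} with $H=\{0,1\}$ and $d=\lceil\log_2N\rceil=O(n)$. All messages now have polynomial length, so we can pass to the Tseitin encoding. Order the blocks as $x$ (if it is a block of coins), the verifier's coins, and $w_1,\dots,w_d$. The dependency sets of the $v_\nu$, the $g_{\nu,j}$, and the gate variables are initial segments of this order. If $x$ is fixed, $B_1$ and $B_2$ both depend on exactly $w$, and we are done. If $x$ is a block of coins, we first merge the $2^n$ proofs for the different values of $x$ into one message with empty dependency set, and prefix their addresses with $x$. This preserves $d=O(n)$, and again both $B_1$ and $B_2$ depend on exactly $w$. \qed
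\end{proof}

\subsection{Hard Formulas}
Applying Proposition~\ref{prop:compile} to DQBF itself amplifies a single failing assignment to almost all assignments.

\begin{theorem}\label{thm:hard}
Every sufficiently large DQBF $\Psi$, of size $n$, can be transformed in polynomial time into a DQBF $\Phi$ such that $\Phi$ is true if $\Psi$ is true, and $\val(\Phi)\le2^{-n}$ otherwise. One can require either that $\Phi$ has $O(\log n)$ distinct dependency sets, or that all but one of its dependency sets form a chain. For both classes, it is therefore NEXP-hard to distinguish value $1$ from value at most $1/2$.
\end{theorem}
\begin{proof}
The truth tables of a candidate for $\Psi$ fit into $2^n$ bits. Let $L$ consist of the pairs $(\Psi,y)$ such that $y$ has length $2^{|\Psi|}$ and lists a model of $\Psi$. Then $L\in\mathrm P$. The basic protocol with $x=\Psi$ has value $1$ if $\Psi$ is true and value $0$ otherwise. Apply Proposition~\ref{prop:compile}, using $i=\lceil\log_2n\rceil$ in its first part so that $M^{1/2^i}\le2$. \qed
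\end{proof}

If all dependency sets form a chain, the value can be computed in polynomial space by backward induction. So one additional set moves the approximation problem from PSPACE to NEXP-hardness. Our last result needs no complexity assumption and limits the degree of the polynomial in Theorem~\ref{thm:refutation}.

\begin{theorem}\label{thm:expansion}
There is a constant $\gamma>0$ such that, for each sufficiently large $k$, there are arbitrarily large DQBFs $\Phi$ with at most $k$ distinct dependency sets and $\val(\Phi)\le1/2$ whose expansion on any set of at most $|\Phi|^{2^{\gamma k}}$ assignments is satisfiable. Every $\forall$Exp+Res refutation of $\Phi$ thus uses more axioms than that.
\end{theorem}
\begin{proof}
Fix $i$, let $n$ be large, and let $\ell=n^{2^i}$. Consider the basic protocol in which $y$ lists $\ell$ strings of length $n$, and which accepts if the random string $x$ is on the list. Its value is at most $\ell2^{-n}$, and $M=n\ell$ satisfies $M^{1/2^i}\le n^2$. The first part of Proposition~\ref{prop:compile} gives a DQBF $\Phi$ with at most $c_1i$ dependency sets and $n\le|\Phi|\le n^{c_2}$, for absolute constants $c_1$ and $c_2$. Its value is at most $(\ell+1)2^{-n}\le1/2$.

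Given at most $\ell$ universal assignments, let $y$ list the values they give to $x$. By property~(a), some candidate of $\Phi$ satisfies the matrix on all of them, so their expansion is satisfiable. Finally, $\ell\ge|\Phi|^{2^i/c_2}$, and we choose $i=\lfloor k/c_1\rfloor$. \qed
\end{proof}

\section{Related Work}\label{sec:related}
Complete expansion of universal variables is a classical way of solving DQBF~\cite{BK06}. The solver \textsc{HQS} expands until a QBF remains~\cite{GWRSSB15}, and \textsc{iDQ} instantiates clauses lazily with partial assignments~\cite{FKBV14}. Finkbeiner and Tentrup refute DQBFs by considering a bounded number of universal assignments~\cite{FT14}. Theorem~\ref{thm:refutation} gives a general condition under which polynomially many assignments suffice. Arbiter variables, extended dependencies, and the proposal to use arbiter variables for partial assignments come from Reichl et al.~\cite{RSS21}. Golia et al.\ learn Skolem functions for DQBF from samples and repair them with SAT calls, without a polynomial bound on the number of repairs~\cite{GRM23}. Juba and Meel study synthesis with an NP oracle when all functions read all inputs~\cite{JM25}. The value of a DQBF is its satisfying probability in the dependency stochastic SAT formalism of Lee and Jiang, who showed that the exact problem is NEXP-complete~\cite{LJ21}.

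For chains, Corollary~\ref{cor:am} is the collapse of constant-round Arthur--Merlin games~\cite{BM88}. For pairwise disjoint sets, it is due to Aaronson, Impagliazzo, and Moshkovitz~\cite{AIM14}, who build on subsampling theorems for dense constraint satisfaction~\cite{AFKK03,BHHS11}. The disjoint case holds even for polynomially many provers~\cite{AIM14,BCCFM26}, a range that our algorithm does not cover. These are the closest earlier results, and Theorem~\ref{thm:hard} shows that the range of polynomially many provers behaves very differently once the sets overlap.

Optimizing over functions on overlapping tuples is also the subject of nondeterministic property testing~\cite{LV13}. For hypergraphs, Karpinski and Mark\'o proved a general sample bound of tower type~\cite{KM15}. Carenini and Seth recently obtained a polynomial bound for estimating the distance to a testable graph property, by replacing labels on pairs with short labels on vertices~\cite{CS26}. The comparison of $v_{\bN}(G)$ with $\val(G)$ in Proposition~\ref{prop:value} is a statement of this kind. That line of work bounds the number of samples and allows exhaustive search over labels. Theorem~\ref{thm:synthesis} additionally constructs the functions and evaluates them with SAT calls in time polynomial in the label length. Extending a solution from a sample goes back at least to Goldreich, Goldwasser, and Ron~\cite{GGR98}, and Lemma~\ref{lem:transfer} is a double-sampling argument in their tradition.

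The lower bounds use standard tools from probabilistic proofs. Low-degree extensions of exponentially long witnesses underlie $\mathrm{MIP}=\mathrm{NEXP}$~\cite{BFL91}. The equations~\eqref{eq:walk} are a variant of the sum-check protocol~\cite{LFKN92}, and interactive reductions of many queries to one appear in interactive PCPs~\cite{KR08}. Repeatedly shortening messages follows the pattern of proof composition~\cite{AS98}. What we add is a way to carry this out when every table is evaluated directly on the coins, at the cost of a constant number of dependency sets per round.

\section{Conclusion}\label{sec:conclusion}
We showed that polynomially many SAT calls determine nearly optimal Skolem functions whenever the undefined variables of a DQBF use a fixed number of dependency sets. With logarithmically many sets, approximation is NEXP-hard.

The guarantee refers to the uniform distribution. Proposition~\ref{prop:value} uses only that the blocks are independent, but some such condition is necessary, because two functions on correlated inputs already capture NEXP~\cite{FL92}. The guarantee is therefore weak for encodings whose matrix is trivially true on most assignments. There, $\varepsilon$ has to be small compared to the fraction of assignments that matter.

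Two theoretical questions remain open. The degree in~\eqref{eq:size} is doubly exponential in the number of blocks, while Theorem~\ref{thm:expansion} gives only a singly exponential lower bound in $k$. We also do not know whether SAT calls suffice for polynomially many dependency sets whose intersections form no long chains.

On the practical side, Algorithm~\ref{alg:eval} yields a valid candidate for any sample sizes. It could be run with small samples to supply default functions to a solver such as \textsc{Pedant}, which would then repair the remaining counterexamples.

\end{document}
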